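\documentclass[11pt,reqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\sX{\mathcal{X}}

\title{A short proof of exact recovery in a network model\\ of topological domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Topologically associating domains (TADs) are stretches of a chromosome that show up as dense diagonal blocks in Hi-C data. Wang, Sarkar, Ursu, Kundaje and Bickel modelled them as contiguous communities in a random network. They showed that one likelihood maximization, started from a suitable background probability, recovers the domains and the regions between them. We give a short, self-contained proof of this theorem. It bounds the score of one interval at a time and finishes with an exchange argument, using only convexity and Hoeffding's inequality. The proof also shows that the maximizer is unique and that no upper bound on the number of fitted domains is needed.
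\end{abstract}

\section{Introduction}

A chromosome folds so that some of its loci meet far more often than others. Hi-C experiments count these contacts across the genome \citep{lieberman2009}. The counts reveal contiguous regions rich in internal contacts, called topologically associating domains or TADs \citep{dixon2012}. Locating them amounts to finding dense squares along the diagonal of a noisy symmetric matrix.

Several methods do this by maximizing a score over families of disjoint intervals \citep{filippova2014,levy2014}. For a least squares criterion, \citet{brault2017} proved that the number of blocks can be estimated without a penalty and that the boundaries are located to within $o(n)$, where $n$ is the number of loci. Their analysis bounds the number of fitted blocks from above and their lengths from below. \citet{wang2019} introduced a Bernoulli network model with a likelihood score, and their main theorem identifies the optimal configuration exactly.

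The only proof of that theorem known to us is the original one, which follows the block model analysis of \citet{bickel2009}. A population criterion is first maximized over confusion matrices, through a case analysis of adjacent intervals. The proof then requires a uniform bound on directional derivatives at the maximizer and two concentration inequalities over exponentially many labellings. Finally, configurations far from the optimum and close to it are treated by separate arguments.

In this paper we avoid these steps by working with the observed scores of single intervals, of which there are at most $n^2$. The proof rests on three observations: i) Within a homogeneous region the score grows quadratically with length, so cutting the region is costly. ii) An interval that crosses a true boundary can either be improved by splitting, or gains at most linearly in the share of each TAD it takes. iii) Handing those shares back to the TADs therefore increases the likelihood.

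Some of the ingredients are familiar. The cost of cutting a diagonal block is the reason no penalty is needed in \citet{brault2017}. \citet{wang2019} use convexity at the population level to separate dense intervals from sparse ones. Refining a partition of the node pairs to increase a profile likelihood is a tool of \citet{choi2012}, and inserting the true boundaries into an optimal segmentation is a standard device in change-point analysis.

Section~\ref{sec:methods} sets out the model and the theorem. Section~\ref{sec:results} treats the linear programming relaxation and very short inter-TAD regions, and Section~\ref{sec:discussion} concludes. The theorem is proved in Appendix~\ref{sec:proofs}.

\section{Methods}
\label{sec:methods}

We recall the model and the estimator of \citet{wang2019} in the setting of their theorem. There is one level of TADs, and every position is allowed to be a boundary.

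\subsection{Model description}

The positions $1,\dots,n$ contain disjoint intervals $T_k=[s_k,t_k]$, $1\le k\le K^*$, numbered from left to right. These are the TADs. Their number is fixed, and their sizes $n_k^*=|T_k|$ satisfy $n_k^*/n\to p_k>0$. Put $t_0=0$ and $s_{K^*+1}=n+1$. We call the nonempty inter-TAD regions $[t_i+1,s_{i+1}-1]$, $0\le i\le K^*$, the \emph{gaps}, and write $G^*$ for their number. A \emph{block} is a TAD or a gap, so the blocks partition $[1,n]$.

The adjacency matrix $A$ is symmetric with zero diagonal, and its entries $A_{ij}$, $i<j$, are independent Bernoulli variables. The edge probability is $\alpha_k^*$ if $i,j\in T_k$, and $\beta^*$ if $i$ and $j$ do not share a TAD. These probabilities do not depend on $n$.

\subsection{Parameter estimation}

A \emph{configuration} $X$ is a family of disjoint intervals, each with at least two positions. Let $\sX_K$ be the set of configurations with at most $K$ intervals. Fix a working background probability $\beta$, and fit to each $I\in X$ its observed edge density $\hat\alpha_I$. Up to a term free of $X$, the log likelihood is
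\begin{equation}
l(A;X,\beta)=\sum_{I\in X}\binom{|I|}{2}KL(\hat\alpha_I\Vert\beta),
\label{eq:objective}
\end{equation}
where $KL(a\Vert b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. Starting from $\beta^{(0)}$, one iteration of the algorithm has two steps.
\begin{enumerate}
\item Maximize $l(A;X,\beta^{(0)})$ over $X\in\sX_K$.
\item Let $\beta^{(1)}$ be the edge density among the pairs that lie inside no interval of the maximizer.
\end{enumerate}

\subsection{Theoretical guarantees}

The first two assumptions are those of \citet{wang2019}, except that we allow equality in the second.

\begin{assumption}
\label{as:order}
$\beta^*<\beta<\min_k\alpha_k^*$.
\end{assumption}

\begin{assumption}
\label{as:size}
For all large $n$, and all $0\le i<j\le K^*+1$ with $j>i+1$,
\[
\Big((s_j-t_i-1)^2-\sum_{i<k<j}(n_k^*)^2\Big)KL(\beta^*\Vert\beta)
\le\sum_{i<k<j}(n_k^*)^2KL(\alpha_k^*\Vert\beta).
\]
\end{assumption}

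\citet{wang2019} also let the gap lengths, divided by $n$, converge to limits $q_i$. The next condition holds when $q_i>0$ for every nonempty gap, and it allows much shorter gaps as well. It excludes only cases in which their conclusion is false (Proposition~\ref{prop:gaps}).

\begin{assumption}
\label{as:gaps}
Either $\beta^*=0$, or each fixed $g\ge3$ is the length of a gap for only finitely many $n$.
\end{assumption}

Let $X_0$ be the configuration formed by the blocks. Blocks of length one contain no pairs and are left out.

\begin{theorem}
\label{thm:main}
Suppose Assumptions~\ref{as:order}--\ref{as:gaps} hold with $\beta=\beta^{(0)}$. With probability tending to one, $X_0$ is the unique maximizer of $l(A;X,\beta^{(0)})$ over all configurations. In particular, for any $K\ge K^*+G^*$, fixed or depending on $n$,
\begin{equation}
\exp\Big\{\max_{X\in\sX_K}l(A;X,\beta^{(0)})\Big\}
=\exp\big\{l(A;X_0,\beta^{(0)})\big\}\,(1+o_P(1)).
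\label{eq:main}
\end{equation}
Moreover $\beta^{(1)}=\beta^*+O_P(n^{-1/2})$, provided there are at least two blocks so that the update is defined.
\end{theorem}

The proof is in Appendix~\ref{sec:proofs}. Three remarks relate the statement to the original one.
\begin{enumerate}
\item The theorem of \citet{wang2019} consists of \eqref{eq:main} and the rate for $\beta^{(1)}$, for fixed $K$. They mention increasing $K$ as a topic for future work.
\item No margin is required in Assumption~\ref{as:size}. This matters for covering the original statement, since a strict inequality for every $n$ may become an equality in the limit.
\item If two blocks have lengths of order $n$, the proof gives $\beta^{(1)}=\beta^*+O_P(n^{-1})$.
\end{enumerate}

\section{Results}
\label{sec:results}

We add two complements. Neither is used in the proof of Theorem~\ref{thm:main}.

\subsection{The linear program}

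\citet{wang2019} carry out step~1 by linear programming. The term of each interval $I$ in \eqref{eq:objective} receives a weight $\pi_I\ge0$, subject to $\sum_{I\ni v}\pi_I\le1$ for every position $v$ and to $\sum_I\pi_I\le K$.

\begin{proposition}
In the setting of Theorem~\ref{thm:main}, with probability tending to one, the indicator of $X_0$ is the unique solution of this linear program for every $K\ge K^*+G^*$.
\end{proposition}

\begin{proof}
Drop the constraint involving $K$. The remaining constraint matrix is a $0$--$1$ matrix whose ones are consecutive in each column. Such a matrix is totally unimodular, so the feasible polytope has integer vertices \citep[Chapter~19]{schrijver1986}. These vertices are configurations. By Theorem~\ref{thm:main}, $X_0$ is the unique best vertex, and hence the unique optimum. It also satisfies the dropped constraint.
\end{proof}

\subsection{Short gaps}

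\begin{proposition}
\label{prop:gaps}
If $\beta^{(0)}$ satisfies Assumption~\ref{as:order} and Assumption~\ref{as:gaps} fails, then \eqref{eq:main} fails for every $K\ge K^*+G^*$.
\end{proposition}

The reason is that noise does not average out in a gap of bounded length. The details are at the end of the appendix.

\section{Discussion}
\label{sec:discussion}

Contiguity makes this model easier to analyze than a general block model. The likelihood is a sum over intervals, there are few intervals, and at most two members of a configuration can enter a given TAD from outside. No union bound over configurations is needed, which is why $K$ plays no role. Since $X_0$ beats every other configuration, it also remains optimal when boundaries are restricted to CTCF binding sites, as long as those sites include the endpoints of its intervals. We have kept the true number of TADs and the edge probabilities fixed. Letting them vary with $n$ would require tracking the constants below.

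\appendix
\section{Proofs}
\label{sec:proofs}

Write $\beta=\beta^{(0)}$ and $\phi(y)=KL(y\Vert\beta)$. On $[0,1]$ the function $\phi$ is continuous and strictly convex, with minimum $\phi(\beta)=0$. For a set $U$ of unordered pairs of positions, let $r(U)$ be its observed edge density, and define its \emph{score}
\[
S(U)=|U|\,\phi(r(U)),\qquad S(\emptyset)=0.
\]
For an interval $I$, the symbols $r(I)$ and $S(I)$ refer to the set of all pairs in $I$. The objective is then $l(X)=\sum_{I\in X}S(I)$.

Convexity gives two facts about disjoint sets of pairs $U$ and $C$. The first is Jensen's inequality,
\begin{equation}
S(U\cup C)\le S(U)+S(C).
\label{eq:subadd}
\end{equation}
For the second, let $U$ and $C$ be nonempty with $r(U)\ne\beta$. Then
\begin{equation}
S(U\cup C)<S(U)\quad\text{if $\beta$ lies weakly between $r(C)$ and $r(U\cup C)$.}
\label{eq:drop}
\end{equation}
Indeed, put $\tau=|U|/|U\cup C|$ and $y=\tau r(U)+(1-\tau)\beta$. Then $r(U\cup C)$ lies between $\beta$ and $y$, so $\phi(r(U\cup C))\le\phi(y)<\tau\phi(r(U))$.

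We use the inequality of \citet{hoeffding1963} in the following form. For independent variables $A_e\in[0,1]$, real coefficients $a_e$ and $u>0$,
\begin{equation}
\P\bigg(\Big|\sum_e a_e(A_e-\E A_e)\Big|>u\Big(\sum_e a_e^2\Big)^{1/2}\bigg)\le2e^{-2u^2}.
\label{eq:hoeffding}
\end{equation}
Below, ``w.h.p.'' means with probability tending to one. We begin with intervals that lie inside a block.

\begin{lemma}
\label{lem:inside}
W.h.p., every block $B$ with $|B|\ge2$ has $S(B)>0$, and every interval $J\subseteq B$ satisfies
\[
S(J)\le\frac{x(1+x)}{2}\,S(B),\qquad x=|J|/|B|.
\]
\end{lemma}

\begin{proof}
There are at most $2K^*+1$ blocks, so it is enough to treat one. Let it have length $b$ and edge probability $\rho\ne\beta$. We may assume $|J|\ge2$. Put $N=\binom b2$ and $\tau=\binom{|J|}{2}/N$. Then
\[
\tau\le x^2,\qquad 1-\tau\le2(1-x)\le2b(1-x)^2,
\]
where the last step holds because $b(1-x)$ is an integer. If $b=2$ or $\rho\in\{0,1\}$, then $r(J)=r(B)\in\{0,1\}$ and $S(J)=\tau S(B)$, which proves the claim. By Assumption~\ref{as:gaps} we may therefore suppose that $b\to\infty$ and $0<\rho<1$.

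The variable $\tau(r(J)-r(B))$ has mean zero. It is a linear form in the entries of $A$, with coefficient $(1-\tau)/N$ on the pairs in $J$ and $-\tau/N$ on the other pairs in $B$. The squared coefficients sum to $\tau(1-\tau)/N$. By \eqref{eq:hoeffding} and a union bound, with probability at least $1-2b^{-2}$ every $J$ satisfies
\[
\tau\,|r(J)-r(B)|\le\sqrt{\frac{2\tau(1-\tau)\log b}{N}}\le x(1-x)\sqrt{\frac{8\log b}{b-1}}.
\]
Since $r(B)\to\rho$ in probability, w.h.p.\ $r(B)$ is bounded away from $0$, $1$ and $\beta$. Then $\phi(r(B))$ is bounded away from zero. The chords of $\phi$ from $r(B)$ also have bounded slopes, because these lie between the slopes of the chords to $0$ and to $1$. Hence, for a constant $L$ and large $n$,
\[
\frac{S(J)}{S(B)}=\tau\,\frac{\phi(r(J))}{\phi(r(B))}
\le\tau+L\tau\,|r(J)-r(B)|\le x^2+\frac{x(1-x)}{2}.\qedhere
\]
\end{proof}

Call an interval \emph{mixed} if it meets more than one block. No two gaps are adjacent, so every mixed interval meets a TAD. For an interval $I$, let $C(I)$ be the set of pairs in $I$ whose two positions lie in different blocks, and put
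\[
x_k=x_k(I)=\frac{|I\cap T_k|}{n_k^*},\qquad w_k=\tfrac12(n_k^*)^2\phi(\alpha_k^*).
\]
Each $w_k$ is of order $n^2$, and $S(T_k)/w_k\to1$ in probability by the law of large numbers. Assumption~\ref{as:size} enters only through the next count.

\begin{lemma}
\label{lem:count}
For large $n$, every interval $I$ satisfies $|C(I)|\,\phi(\beta^*)\le\sum_k x_kw_k$.
\end{lemma}

\begin{proof}
If $I$ is not mixed, the left side is zero. Otherwise let $I$ have $u$ positions in its first block and $v$ in its last. Both sides are affine in $u$ for fixed $v$, and in $v$ for fixed $u$, as $u$ and $v$ range from zero to the full block lengths. It therefore suffices to check the four extreme cases, in which $I$ is a union of whole blocks.

If such a union is mixed, let $T_{i+1},\dots,T_{j-1}$ be its TADs. Then $I\subseteq[t_i+1,s_j-1]$, so
\[
2|C(I)|\le(s_j-t_i-1)^2-\sum_{i<k<j}(n_k^*)^2.
\]
Now apply Assumption~\ref{as:size}.
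\end{proof}

Let $\lambda=\phi(\beta^*)/(\beta-\beta^*)$. Fix $c\in(0,1/4]$ so small that $4c\,\phi(\alpha_k^*)\le\lambda(\alpha_k^*-\beta)$ for all $k$. In what follows, sums over $B$ run over the blocks and sums over $G$ run over the gaps.

\begin{lemma}
\label{lem:mixed}
W.h.p., every mixed interval $I$ satisfies $S(I)<\sum_B S(I\cap B)$ or
\begin{equation}
S(I)\le\sum_G S(I\cap G)+\sum_k\big((1+c)x_k-4cx_k^2\big)S(T_k).
\label{eq:mixed}
\end{equation}
\end{lemma}

\begin{proof}
Some $x_k$ is at least $1/n$, so the right side of \eqref{eq:mixed} is at least $c\min_kS(T_k)/n$, which w.h.p.\ is of order $n$. This settles all $I$ with $|I|\le n^{1/3}$, since they have $S(I)=O(n^{2/3})$.

Now let $|I|>n^{1/3}$. Write $C=C(I)$, and let $D$ consist of $C$ and the pairs inside the sets $I\cap T_k$. Then $|D|\ge|C|\ge|I|-1$. By \eqref{eq:hoeffding} and a union bound over at most $n^2$ intervals, w.h.p.\ all the densities $r(C)$ and $r(D)$ are within $n^{-1/8}$ of their means. In particular $r(C)<\beta$ for large $n$. The error terms below are uniform in $I$.

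Suppose first that $r(I)>\beta$. The pairs of $I$ outside $C$ then form a nonempty set $U$ with $r(U)>\beta$. By \eqref{eq:drop} and \eqref{eq:subadd}, $S(I)<S(U)\le\sum_BS(I\cap B)$.

Suppose instead that $r(I)\le\beta$. The function $\psi(y)=\phi(\min\{y,\beta\})$ is convex, is at most $\phi$, and agrees with $\phi$ at $r(I)$. Jensen's inequality gives
\begin{equation}
S(I)\le\sum_GS(I\cap G)+|D|\,\psi(r(D)).
\label{eq:sparse}
\end{equation}
For $y\ge\beta^*$, the chord of $\phi$ from $\beta^*$ to $\beta$ gives $\psi(y)\le\lambda(\beta-y)_+$. Apply this at $y=\E r(D)$, and then use Lemma~\ref{lem:count} and the choice of $c$:
\begin{align*}
|D|\,\psi(\E r(D))
&\le\bigg(|C|\,\phi(\beta^*)-\lambda\sum_k\binom{x_kn_k^*}{2}(\alpha_k^*-\beta)\bigg)_+\\
&\le\sum_k\Big(x_k-4cx_k^2+\frac{4cx_k}{n_k^*}\Big)w_k.
\end{align*}
The positive part can be dropped in the last line because $4c\le1$.

By uniform continuity, $\psi(r(D))=\psi(\E r(D))+o(1)$. Lemma~\ref{lem:count} also shows that $|D|=|C|+\sum_k\binom{x_kn_k^*}{2}=O(\sum_kx_kw_k)$. Therefore
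\[
|D|\,\psi(r(D))\le\sum_k\big((1+o(1))x_k-4cx_k^2\big)w_k.
\]
Substituting this into \eqref{eq:sparse} and using $w_k=(1+o_P(1))S(T_k)$ gives \eqref{eq:mixed}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event that the conclusions of Lemmas~\ref{lem:inside} and~\ref{lem:mixed} hold, and let $X$ maximize $l$ over all configurations. Splitting an interval at the block boundaries cannot improve $X$, so every mixed interval of $X$ satisfies \eqref{eq:mixed}.

Let $z_k$ be the fraction of $T_k$ covered by mixed intervals of $X$. A mixed interval that meets $T_k$ contains $s_k$ or $t_k$, so there are at most two of them. Their values of $x_k^2$ therefore sum to at least $z_k^2/2$. The intervals of $X$ inside $T_k$ cover a fraction at most $1-z_k$ of it. By Lemma~\ref{lem:inside}, their scores sum to at most $(1-z_k)(1-z_k/2)S(T_k)$. When we add these bounds over $X$, the coefficient of $S(T_k)$ is at most
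\[
(1+c)z_k-2cz_k^2+(1-z_k)\Big(1-\frac{z_k}{2}\Big)
=1-cz_k-\Big(\frac12-2c\Big)z_k(1-z_k)\le1-cz_k.
\]
Let $X'$ be the configuration formed by the TADs and by those sets $I\cap G$, with $I\in X$ and $G$ a gap, that have at least two positions. We have shown that
\[
l(X)\le\sum_{I\in X}\sum_GS(I\cap G)+\sum_k(1-cz_k)S(T_k)
=l(X')-c\sum_kz_kS(T_k).
\]
Since $X$ is optimal, every $z_k$ is zero. Thus $X$ has no mixed interval.

Now take a block $B$ with $|B|\ge2$. The relative lengths $x$ of the intervals of $X$ in $B$ sum to at most one, and $x(1+x)/2<x$ for $0<x<1$. By Lemma~\ref{lem:inside}, their total score is strictly less than $S(B)$ unless $B\in X$. Optimality forces $X=X_0$. As $X_0\in\sX_K$ for $K\ge K^*+G^*$, the two exponentials in \eqref{eq:main} are equal w.h.p.

On the same event, $\beta^{(1)}=r(C([1,n]))$. This is the average of a nonrandom collection of at least $n-1$ independent Bernoulli$(\beta^*)$ variables. Hence \eqref{eq:hoeffding} gives $\beta^{(1)}=\beta^*+O_P(n^{-1/2})$.
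\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gaps}]
Here $0<\beta^*<1$, and for infinitely many $n$ there is a gap $G$ of a fixed length $g\ge3$. Put $N=\binom g2$. Let $U$ consist of the pair formed by the first two positions of $G$, and let $C$ consist of the other $N-1$ pairs in $G$.

Consider the event that $C$ has exactly $\lfloor\beta N\rfloor$ edges, and that the pair in $U$ is an edge precisely when $r(C)\le\beta$. Its probability is a positive constant. On this event, either $r(C)\le\beta<r(G)$ or $r(G)\le\beta<r(C)$. By \eqref{eq:drop}, $S(U)-S(G)$ is positive, and its value depends only on $g$ and $\beta$. Replacing $G$ in $X_0$ by its first two positions raises $l$ by this amount and keeps the configuration in $\sX_K$. Hence \eqref{eq:main} fails.
\end{proof}

\end{document}
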